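\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,tabularx}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\pvec}{{\bf p}}
\newcommand{\qvec}{{\bf q}}
\newcommand{\gvec}{{\bf g}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\svec}{{\bf s}}
\newcommand{\dvec}{{\bf d}}
\newcommand{\muvec}{\boldsymbol{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Constant Number of Observation Nodes Determines the Current State of Almost Every Trajectory of a Gaussian Linear Threshold Network}
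\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many nodes must be observed, and for how long, to recover the state of a typical recurrent neural network with linear threshold functions. The network is $\xvec(t+1)=\sgn(W\xvec(t))$ on $\{-1,1\}^n$, where the known matrix $W$ has independent standard Gaussian entries. With high probability, global observability requires all $n$ nodes, and even recovering a typical initial state requires linearly many. The current state behaves differently. We prove that there are absolute constants $m_0$ and $C$ with the following property. Fix an initial state and any $m$ nodes, where $m_0\le m\le n/\log n$. With probability tending to one, the first $T=\lceil Cn/m\rceil$ outputs of these nodes determine the entire state at time $T$ exactly, with no prior information on the initial state. This remains true when an adversary corrupts a small constant fraction of the output bits. The horizon is optimal up to a constant factor. Thus a number of observation nodes independent of $n$ suffices for almost every such network and almost every initial state. The result is information-theoretic and does not provide an efficient decoder.
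\end{abstract}

\section{Introduction}\label{sec:intro}
State estimation in a large network has to rely on measurements of a small part of it. The theory of observability \cite{Kalman} asks when such measurements identify the state, and a basic quantitative question is how many nodes have to be measured \cite{LSB}. For neural networks the question is especially pressing, because the recorded neurons are usually few and cannot be selected freely.

For a given Boolean network, small sets of observation nodes can be found by algebraic or graph-theoretic methods \cite{FV,WM}. Sun, Ching, and Akutsu \cite{SCA24} initiated the study of best-case and worst-case bounds over whole classes of networks. In \cite{SCA26}, which is the starting point of this paper, they treated recurrent neural networks with linear threshold (LT) and ReLU functions; Leaky-ReLU networks are treated in \cite{SCAA}. They showed that some LT networks need all $n$ nodes, whereas a family built from modified cyclic shifts is observable from one node. In this family, the dynamics move the information held by all nodes into one time series. These extremal results leave open what happens in a network that has not been designed for the purpose. Random networks appear in \cite{SCA26} only in simulations of the ReLU case.

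The standard model of an undesigned LT network is the fully asymmetric network with independent Gaussian weights. Its cycles and its sensitivity to perturbations have been studied extensively in statistical physics, largely by annealed approximations and simulations \cite{GRY,BP,Keup}. Its transition map is far from injective, so it is natural to distinguish recovery of the initial state from recovery of the current state. The latter is known as reconstructibility \cite{FV}, and it is what prediction and feedback control require.

Several classical results suggest that few measurements could suffice. Delay-embedding theorems reconstruct a state from one real-valued time series \cite{Takens}, and their probabilistic version does so for almost every state \cite{BGS}. Finite automata whose states receive independent random output labels have short distinguishing sequences \cite{TB,Freund}. These results choose the output function generically and separately from the dynamics, and they do not apply here. An observation node reports one bit per step. It applies the same threshold function, with only $n$ parameters, to all $2^n$ states, and its output feeds back into the network.

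This paper shows that a Gaussian LT network nevertheless concentrates its current state into the outputs of a bounded number of arbitrary nodes. We know of no earlier bound of the form $o(n)$ on the number of nodes needed for this. The contributions are as follows. All of them concern the fully connected network with known Gaussian weights and zero thresholds on $\{-1,1\}^n$, and the initial state and the $m$ observation nodes are fixed independently of the weights.
\begin{itemize}
\item[(i)] With high probability, the minimum number of observation nodes for global observability is exactly $n$. Moreover, if $m\le n/20$, then with high probability the given initial state cannot be recovered at any horizon (Theorem~\ref{thm:initial}).
\item[(ii)] There are absolute constants $m_0$ and $C$ such that, for $m_0\le m\le n/\log n$, the outputs up to time $T=\lceil Cn/m\rceil$ determine the state at time $T$ with high probability. The true trajectory is distinguished from every trajectory that has not merged with it, among all $2^n$ candidates, and recovery tolerates a constant fraction of adversarial output errors (Theorem~\ref{thm:main}).
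\item[(iii)] If fewer than $cn$ output bits are collected, where $c>0$ is an absolute constant, then with high probability the current state is not determined (Theorem~\ref{thm:lower}). In the range of (ii), observation nodes and observation time can therefore be exchanged according to $mT=\Theta(n)$.
\end{itemize}

The main difficulty in (ii) is that the competing trajectories need not be typical. They may be periodic, or they may follow the true trajectory with a time shift. We therefore do not try to describe them. We show only that they stay at linear Hamming distance from the true trajectory for most of the time. If their outputs still agreed with the true ones, the weight vectors of the observation nodes would be almost orthogonal to many independent vectors, which is too unlikely.

The rest of the paper is arranged as follows. Section~\ref{sec:problem} defines the model and the two recovery problems. Section~\ref{sec:initial} treats the initial state, Section~\ref{sec:current} treats the current state, and Section~\ref{sec:conclusion} lists open problems. Table~\ref{tab:notation} collects the notation.

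\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering\small
\begin{tabularx}{\columnwidth}{lX}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\Omega$ & The state space $\{-1,1\}^n$\\
$\iv{a}{b}$ & The integers from $a$ to $b$\\
$\|\cdot\|$, $d_H$ & Euclidean (or operator) norm, and Hamming distance\\
$P_V$ & Orthogonal projection onto the subspace $V$\\
$\gamma$, $\Phi$ & Standard Gaussian measure on $\R^n$, and standard normal distribution function\\
$[z]_+$, $\log$ & $\max(z,0)$, and the natural logarithm\\
\hline
\end{tabularx}
\end{table}

\section{Problem Formulation}\label{sec:problem}
Let $W$ be an $n\times n$ matrix with independent $N(0,1)$ entries and rows $\wvec_1,\ldots,\wvec_n$. For a nonempty set $O\subseteq\iv1n$ of $m$ observation nodes, we study the network $\Sigma$ given by
\begin{align*}
x_i(t+1)&=\sgn(\wvec_i\cdot\xvec(t)),\quad i\in\iv1n,\\
\yvec(t)&=(x_i(t))_{i\in O},
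\end{align*}
where $\xvec(t)\in\Omega$. Almost surely, no $\wvec_i\cdot\xvec$ with $\xvec\in\Omega$ vanishes. After recoding $-1$ as $0$, this is a fully connected LT network in the sense of \cite{SCA26}, in which each threshold is half the sum of the incoming weights.

We write $F(\xvec)=\sgn(W\xvec)$. The trajectories from initial states $\xvec$ and $\xvec'$ are $\xvec(t)=F^t(\xvec)$ and $\xvec'(t)=F^t(\xvec')$. Put
\[
Y_T(\xvec)=(\yvec(1),\ldots,\yvec(T))\in\{-1,1\}^{mT}.
\]
The observer knows $W$ and $O$, and knows nothing about the initial state.
\begin{description}
\item[Observability.] An initial state $\xvec$ is \emph{observable} from $O$ if no other initial state produces the same sequence $\yvec(0),\yvec(1),\ldots$. As in \cite{SCA26}, $m^\star(\Sigma)$ is the least size of a set $O$ from which every initial state is observable.
\item[Reconstructibility.] The trajectory of $\xvec$ is \emph{reconstructible at time $T$} from $O$ if every $\xvec'\in\Omega$ that produces the same $\yvec(0),\ldots,\yvec(T)$ satisfies $\xvec'(T)=\xvec(T)$. It is then reconstructible at all later times.
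\end{description}

Throughout, $n$ is sufficiently large. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$, uniformly over the stated ranges of $\xvec$, $O$, and $T$. We often use the bound
\begin{equation}\label{eq:binom}
\sum_{k\le s}\binom Nk\le\Big(\frac{eN}{s}\Big)^{s},\qquad 0<s\le N.
\end{equation}

\begin{remark}\label{rem:symmetry}
If $D$ is a diagonal sign matrix, then $DWD$ has the same law as $W$, and its trajectories are those of $W$ multiplied by $D$. Hence the probabilities in our theorems do not depend on the initial state $\xvec$. By Markov's inequality, a statement that holds with high probability for a fixed $\xvec$ also holds, for almost every network, for all but a fraction $o(1)$ of the initial states. This is the meaning of ``almost every trajectory''.
\end{remark}

\section{Observability of Random Linear Threshold Networks}\label{sec:initial}
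We first show that the worst-case value $m^\star(\Sigma)=n$ found in \cite{SCA26} is also the typical value, and that discarding exceptional initial states saves at most a constant factor. Part (a) uses a second-moment calculation of the kind introduced for the symmetric binary perceptron in \cite{APZ}. Part (b) is in the spirit of the entropy bounds of \cite{SCA24}.

\begin{theorem}\label{thm:initial}
{\rm(a)} With high probability, $m^\star(\Sigma)=n$.

{\rm(b)} Fix $\xvec\in\Omega$ and $O$ with $m\le n/20$. With high probability, $\xvec$ is not observable from $O$.
\end{theorem}
\begin{proof}
(a) Let $\tau=3\sqrt{\log n}$. With high probability, all entries of $W$ have absolute value less than $\tau$. Suppose also that some $\xvec\in\Omega$ satisfies $|\wvec_j\cdot\xvec|>2\tau$ for all $j$. Then changing any one coordinate of $\xvec$ leaves $F(\xvec)$ unchanged, so every node must be observed.

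Let $Z$ be the number of such states. Let $\psi$ be the indicator function of $\{s\in\R:|s|>2\tau/\sqrt n\}$, and let $q=\EE\psi(g)$ for a standard normal $g$. Then $q\to1$. Since $\psi$ is even, its Hermite expansion gives
\[
\EE\psi(g)\psi(g')\le q^2+r^2q(1-q)
\]
for standard normals $g,g'$ with correlation $r$. Put $s=(1-q)/q$, and let $S$ be a sum of $n$ independent uniform signs. Then
\[
\frac{\EE Z^2}{(\EE Z)^2}\le\EE\Big(1+\frac{sS^2}{n^2}\Big)^n\le\EE e^{sS^2/n}
=\EE\cosh^n\!\big(g\sqrt{2s/n}\big)\le\EE e^{sg^2}=(1-2s)^{-1/2}.
\]
The right-hand side tends to one, and hence so does $\PP(Z>0)$.

(b) Let $G=\{\zvec\in\Omega:\|W^{\mathsf T}\zvec\|^2\ge1.6n^2\}$. For fixed $\zvec$, the variable $\|W^{\mathsf T}\zvec\|^2/n$ has the $\chi^2_n$ distribution. Chernoff's bound gives
\[
\EE|G|\le2^ne^{-n(0.6-\log1.6)/2}\le2^ne^{-0.06n}.
\]
On the other hand, put $\uvec=\xvec/\sqrt n$. The state $F(\xvec)$ is a function of $W\uvec$, which is independent of the restriction of $W$ to $\uvec^\perp$. Therefore
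\[
\|W^{\mathsf T}F(\xvec)\|^2=\Big(\sum_j|\wvec_j\cdot\uvec|\Big)^2+nX,
\]
where $X$ has the $\chi^2_{n-1}$ distribution. Since $2/\pi+1>1.6$, we have $F(\xvec)\in G$ with high probability.

Distinct observable states have distinct pairs $(\yvec(0),\xvec(1))$. Thus at most $2^m|G|$ observable states are mapped into $G$. By Remark~\ref{rem:symmetry}, the probability that $\xvec$ is observable is at most $o(1)+2^{n/20}e^{-0.06n}=o(1)$.
\end{proof}

\section{Reconstructibility of Random Linear Threshold Networks}\label{sec:current}
This section proves the main theorem and the matching lower bound. We first establish properties of the true trajectory that hold for a number of steps linear in $n$. We then use them to control all competing trajectories at once.

\subsection{Adaptive Exploration of the Weights}
An \emph{exploration} of length $N$ is a sequence $\vvec_1,\ldots,\vvec_N\in\R^n$ in which each $\vvec_k$ is a measurable function of $W\vvec_1,\ldots,W\vvec_{k-1}$. A trajectory from a fixed initial state is an example. A subspace $V$ is called \emph{$\epsilon$-regular} if $\|W\vvec\|\le1.1\sqrt n\,\|\vvec\|$ for all $\vvec\in V$ and
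\[
\Big|\frac1n\#\{j:\wvec_j\cdot\vvec\in I,\ \wvec_j\cdot\vvec'\in I'\}
-\gamma\{\wvec:\wvec\cdot\vvec\in I,\ \wvec\cdot\vvec'\in I'\}\Big|\le\epsilon
\]
for all $\vvec,\vvec'\in V$ and all intervals $I,I'$, bounded or not. Regularity passes to subspaces.

The next proposition combines the Gaussian conditioning technique of \cite{Bolthausen,BM} with standard uniform estimates; compare the work on random hyperplane tessellations in \cite{PV}.

\begin{proposition}\label{prop:explore}
Let $\vvec_1,\ldots,\vvec_N$ be an exploration with span $V$.
\begin{itemize}
\item[\rm(a)] Let $\qvec\perp V$ be a unit vector determined by $W\vvec_1,\ldots,W\vvec_N$. Conditionally on these vectors, $W\qvec$ has law $\gamma$.
\item[\rm(b)] For each $\epsilon>0$ there is $a(\epsilon)\in(0,1/3]$ such that, if $N\le a(\epsilon)n$, then $V$ is $\epsilon$-regular with probability at least $1-e^{-a(\epsilon)n}$.
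\item[\rm(c)] Suppose that $V$ is $\epsilon$-regular with $\epsilon\le0.04$. If $\zvec,\zvec'\in\Omega\cap V$ and $d_H(\zvec,\zvec')\ge\epsilon n$, then $d_H(F(\zvec),F(\zvec'))\ge\epsilon n$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Given $W\vvec_1,\ldots,W\vvec_k$, the restriction of $W$ to the orthogonal complement of $\vvec_1,\ldots,\vvec_k$ is a standard Gaussian linear map. This follows by induction on $k$, because $\vvec_{k+1}$ is constant under the conditioning and the restrictions of such a map to orthogonal subspaces are independent.

(b) Apply the Gram--Schmidt process to the exploration. Whenever $\vvec_k$ lies in the span of the vectors already constructed, add a new orthogonal unit vector by a fixed rule. This gives an orthonormal exploration $\qvec_1,\ldots,\qvec_N$ whose span contains $V$. By (a), the matrix $Z=(W\qvec_1,\ldots,W\qvec_N)$ has independent $N(0,1)$ entries.

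The bound $\PP(\|Z\|>\sqrt n+\sqrt N+s)\le e^{-s^2/2}$ of \cite{DS} gives the norm condition, except with probability $e^{-n/800}$, when $N\le n/400$. The second condition compares the empirical law of the rows of $Z$ with their true law on intersections of four half-spaces of $\R^N$. By Sauer's lemma and the Vapnik--Chervonenkis inequality \cite[Chapters 12 and 13]{DGL}, it fails with probability at most
\[
8\Big(\frac{en}{N+1}\Big)^{4(N+1)}e^{-n\epsilon^2/32}.
\]
This is exponentially small when $N/n$ is small in terms of $\epsilon$.

(c) The angle $\varphi$ between $\zvec$ and $\zvec'$ is at least $\|\zvec-\zvec'\|/\sqrt n\ge2\sqrt\epsilon$. A Gaussian linear form gives the two vectors opposite signs with probability $\varphi/\pi$. Hence $d_H(F(\zvec),F(\zvec'))\ge(2\sqrt\epsilon/\pi-2\epsilon)n\ge\epsilon n$.
\end{proof}

\subsection{The True Trajectory}
Fix $\xvec\in\Omega$ and put $\uvec_t=\xvec(t)/\sqrt n$. Let $\qvec_0,\qvec_1,\ldots$ be obtained from $\uvec_0,\uvec_1,\ldots$ by the Gram--Schmidt process just described. Set
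\[
V_t=\spn(\qvec_0,\ldots,\qvec_{t-1}),\qquad\gvec_t=W\qvec_t,\qquad\cF_t=\sigma(\gvec_0,\ldots,\gvec_{t-1}),
\]
and write
\[
\uvec_t=\pvec_t+r_t\qvec_t,\qquad\pvec_t=P_{V_t}\uvec_t,\qquad r_t=\sqrt{1-\|\pvec_t\|^2}.
\]
The objects $\uvec_t$, $\qvec_t$, $V_{t+1}$, and $W\pvec_t$ are $\cF_t$-measurable. The vector $\gvec_t$ has law $\gamma$ and is independent of $\cF_t$, and
\[
\xvec(t+1)=\sgn(W\pvec_t+r_t\gvec_t).
\]
Given $\cF_t$, the coordinates of $\xvec(t+1)$ are therefore independent. Their mean vector $\muvec_t$ has coordinates $2\Phi([W\pvec_t]_j/r_t)-1$ if $r_t>0$, and equals $\xvec(t+1)$ if $r_t=0$. Define
\[
e_t=\frac1{\sqrt n}\big\|P_{V_{t+1}}(\xvec(t+1)-\muvec_t)\big\|.
\]
For $\beta\in(0,0.1]$, let $H_t(\beta)$ be the $\cF_t$-measurable event
\[
\|\pvec_t\|\le\beta\quad\text{and}\quad\|W\pvec_t\|\le1.1\sqrt n\,\|\pvec_t\|.
\]

\begin{proposition}\label{prop:fresh}
For every $t<n$,
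\begin{equation}\label{eq:noise}
\EE\big[e^{ne_t^2/4}\mid\cF_t\big]\le2^{(t+1)/2}.
\end{equation}
On $H_t(\beta)$ we have $r_t\ge0.99$,
\begin{equation}\label{eq:contract}
\|\pvec_{t+1}\|\le0.9\|\pvec_t\|+e_t,
\end{equation}
and
\begin{equation}\label{eq:point}
\PP(\xvec(t+1)=\zvec\mid\cF_t)\le2^{-n}e^{\beta n}\quad\text{for all }\zvec\in\Omega.
\end{equation}
Moreover, for each $\beta\in(0,0.1]$ there is $\alpha>0$ such that, for $T\le\alpha n$, with high probability $V_{T+1}$ is $0.1$-regular and $H_0(\beta),\ldots,H_T(\beta)$ all hold.
\end{proposition}
\begin{proof}
Hoeffding's lemma gives $\EE[e^{\vvec\cdot(\xvec(t+1)-\muvec_t)}\mid\cF_t]\le e^{\|\vvec\|^2/2}$ for every $\vvec\in\R^n$. Take $\vvec=P_{V_{t+1}}\gvec/\sqrt2$ and average over an independent vector $\gvec$ of law $\gamma$. This proves \eqref{eq:noise}, since $\dim V_{t+1}=t+1$.

We have $|2\Phi(s)-1|\le\sqrt{2/\pi}\,|s|\le0.8|s|$. On $H_t(\beta)$, it follows that
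\[
\|\muvec_t\|\le\frac{0.8\cdot1.1}{0.99}\sqrt n\,\|\pvec_t\|\le0.9\sqrt n\,\|\pvec_t\|.
\]
The triangle inequality gives \eqref{eq:contract}. The probability in \eqref{eq:point} is at most $\prod_j(1+|[\muvec_t]_j|)/2\le2^{-n}e^{\sqrt n\|\muvec_t\|}$, which gives \eqref{eq:point}.

Finally, take $\alpha=\min(\beta^2/400,\,a(0.1)/2)$. By \eqref{eq:noise}, for $t<T$,
\[
\PP(e_t>\beta/10)\le2^{\alpha n/2}e^{-n\beta^2/400}\le e^{-n\beta^2/800}.
\]
With high probability, none of these events occurs and $V_{T+1}$ is $0.1$-regular. Since $\pvec_0={\bf 0}$, induction using \eqref{eq:contract} proves the last assertion.
\end{proof}

A node whose input is persistently large could produce a predictable output. The next proposition excludes this, even when only a fixed number of nodes is observed.

\begin{proposition}\label{prop:energy}
There is $\alpha>0$ such that, for every fixed $O$ and $\log n\le T\le\alpha n$, with high probability
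\begin{equation}\label{eq:energy}
\sum_{i\in O}\sum_{t=0}^{T-1}(\wvec_i\cdot\uvec_t)^2\le1.2\,mT.
\end{equation}
\end{proposition}
\begin{proof}
By Remark~\ref{rem:symmetry}, we may assume that $\xvec$ is the all-ones vector. Take $\alpha$ from Proposition~\ref{prop:fresh} with $\beta=0.1$. Let $L=\min(T,\lfloor\sqrt n\rfloor)$, and split $\iv0{T-1}$ into at most $T/L$ intervals with lengths between $L$ and $2L$.

For $\zvec\in\Omega$ and $1\le\ell\le2\sqrt n$, let tildes denote the quantities defined above for the trajectory starting at $\zvec$. Put $R_j=(\sum_{t<\ell}[\tilde\gvec_t]_j^2)^{1/2}$. By \eqref{eq:noise},
\[
\EE\exp\Big(\frac n4\sum_{t<\ell}\tilde e_t^2\Big)\le2^{\ell(\ell+1)/4}\le4^n.
\]
The $R_j$ are independent and satisfy $\PP(R_j>\sqrt\ell+s)\le e^{-s^2/2}$. Hence $\EE\exp([R_j-\sqrt\ell]_+^2/4)\le2$. It follows that
\begin{equation}\label{eq:window}
\sum_{t<\ell}\tilde e_t^2\le12\qquad\text{and}\qquad\sum_{j=1}^n[R_j-\sqrt\ell]_+^2\le12n,
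\end{equation}
except with probability $(4^n+2^n)e^{-3n}$. Since $8<e^3$, with high probability \eqref{eq:window} holds for all $\zvec$ and $\ell$ simultaneously. Assume this, together with the last assertion of Proposition~\ref{prop:fresh}.

Consider one interval $\iv s{s+\ell-1}$ and take $\zvec=\xvec(s)$. By induction on $t$, we have
\[
\tilde V_t=\spn(\uvec_s,\ldots,\uvec_{s+t-1})\subseteq V_{s+t},\qquad\|\tilde\pvec_t\|\le\|\pvec_{s+t}\|\le0.1.
\]
Regularity of $V_{T+1}$ then gives $\tilde H_t(0.1)$ for all $t<\ell$. From \eqref{eq:contract} and $\tilde\pvec_0={\bf 0}$ we obtain
\[
\sum_{t<\ell}\|\tilde\pvec_t\|^2\le100\sum_{t<\ell}\tilde e_t^2\le1200,
\qquad\sum_{t<\ell}\|W\tilde\pvec_t\|^2\le1452n.
\]
Let $D_j=[R_j-\sqrt\ell]_++(\sum_{t<\ell}[W\tilde\pvec_t]_j^2)^{1/2}$. Then $\sum_jD_j^2\le3000n$, and
\[
\sum_{t<\ell}(\wvec_j\cdot\uvec_{s+t})^2\le(\sqrt\ell+D_j)^2\le1.1\ell+11D_j^2.
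\]
Put $U_j=\sum_{t<T}(\wvec_j\cdot\uvec_t)^2$. Summing over the intervals shows that the event
\[
B=\Big\{\sum_{j=1}^n[U_j-1.1T]_+\le33000\,nT/L\Big\}
\]
has high probability. The $U_j$ are exchangeable, and $B$ is invariant under permutations of the nodes. Therefore
\[
\EE\Big[1_B\sum_{i\in O}[U_i-1.1T]_+\Big]\le33000\,mT/L.
\]
By Markov's inequality, the probability that $B$ holds and \eqref{eq:energy} fails is at most $330000/L=o(1)$.
\end{proof}

\subsection{Competing Trajectories}
We next show that no trajectory can stay close to the true one without merging with it. Step~1 below is a dynamical version of the argument that planted solutions of a binary perceptron are isolated \cite{PX,ALS}. It compares the entropy $d\log(n/d)$ of $d$ changed coordinates with a probability cost of order $\sqrt{dn}$.

\begin{proposition}\label{prop:separate}
There are $\delta\in(0,0.04]$ and $\alpha>0$ such that, for $T\le\alpha n$, the following holds with high probability. For every $\xvec'\in\Omega$ with $\xvec'(T)\ne\xvec(T)$, there are at most $\log_2n$ times $t\in\iv0T$ at which $d_H(\xvec(t),\xvec'(t))<\delta n$.
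\end{proposition}
\begin{proof}
Let $a_0=a(0.1)$. Choose $\delta_1\in(0,0.04]$ so small that, for $0<d\le\delta_1n$,
\[
2d\le\frac{\sqrt{dn}}{200},\qquad d\log\frac{en}d\le\min\Big(\frac{\sqrt{dn}}{1600},\frac{a_0n}2\Big).
\]
Let $a_1=a(\delta_1)$, and choose $\delta\in(0,\delta_1]$ with $\delta\log(e/\delta)\le a_1/2$. Take $\alpha\le\min(a_0,a_1)/4$ small enough for Proposition~\ref{prop:fresh} with $\beta=0.1$.

\textbf{Step 1: small distances double.} Fix $t<T$ and a set $J$ of $d$ coordinates, where $1\le d\le\delta_1n$. Let $\zvec$ be $\xvec(t)$ with the coordinates in $J$ changed, and let $\uvec'=\zvec/\sqrt n$. On $H_t(0.1)$,
\[
r':=\uvec'\cdot\qvec_t\ge0.99-2\sqrt{d/n}>0.
\]
On this event put $\fvec=\uvec_t/r_t-\uvec'/r'$, and otherwise put $\fvec={\bf 0}$. Then $\fvec\perp\qvec_t$, and on $H_t(0.1)$,
\[
\|\fvec\|\ge\dist(\uvec_t,\R\uvec')=2\sqrt{(d/n)(1-d/n)}\ge\sqrt{d/n}.
\]
The sequence $\qvec_0,\ldots,\qvec_{t-1},\fvec$ is an exploration. Its span is $0.1$-regular except with probability $e^{-a_0n}$. Condition on the images of these vectors under $W$, and suppose that regularity and $H_t(0.1)$ hold.

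Put $h_j=\wvec_j\cdot\pvec_t/r_t$. The conditions
\[
|h_j|\le1,\qquad\wvec_j\cdot\fvec\ge\|\fvec\|/2
\]
describe a set of rows of Gaussian measure greater than $0.3$. They therefore hold for at least $n/5$ indices $j$. By Proposition~\ref{prop:explore}(a), $\gvec_t$ still has law $\gamma$, and
\[
\wvec_j\cdot\uvec_t/r_t=h_j+[\gvec_t]_j,\qquad
\wvec_j\cdot\uvec'/r'=h_j+[\gvec_t]_j-\wvec_j\cdot\fvec.
\]
For each of these indices, the two signs differ if $0<h_j+[\gvec_t]_j<\frac12\sqrt{d/n}$. These events are independent. Each has probability at least $0.06\sqrt{d/n}$, because the standard normal density exceeds $0.12$ on $[-1,1.5]$. Their expected number is thus at least $\sqrt{dn}/100$. By Chernoff's bound, at least $\sqrt{dn}/200\ge2d$ of them occur, except with probability $e^{-\sqrt{dn}/800}$.

Summing over $t$ and $J$ with \eqref{eq:binom}, the total failure probability is at most $ne^{-a_0n/2}+n^2e^{-\sqrt n/1600}+o(1)$. Hence, with high probability,
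\begin{equation}\label{eq:double}
d_H(\xvec(t+1),F(\zvec))\ge2\,d_H(\xvec(t),\zvec)
\end{equation}
for all $t<T$ and all $\zvec\in\Omega$ with $d_H(\xvec(t),\zvec)\le\delta_1n$.

\textbf{Step 2: a trajectory that has been close does not return.} Fix $s\le T$ and a set $J$ with $|J|<\delta n$. Let $\zvec$ be $\xvec(s)$ with the coordinates in $J$ changed. The sequence
\[
\xvec(0),\ldots,\xvec(T),\ \zvec,F(\zvec),\ldots,F^{T-s}(\zvec)
\]
is an exploration of length at most $2T+2$. There are at most $ne^{a_1n/2}$ pairs $(s,J)$. With high probability, the spans of all these explorations are therefore $\delta_1$-regular.

Assume the conclusions of both steps. Let $\xvec'(T)\ne\xvec(T)$, and put $d_t=d_H(\xvec(t),\xvec'(t))$. Then $d_t\ge1$ for all $t\le T$. Let $s$ be the first time with $d_s<\delta n$, if there is one. From time $s$ on, $d_t$ at least doubles while $d_t\le\delta_1n$, by \eqref{eq:double}. Once $d_t\ge\delta_1n$, it stays at least $\delta_1n$, by Step~2 and Proposition~\ref{prop:explore}(c). Thus $d_t\ge\min(2^{t-s},\delta_1n)$ for $t\in\iv sT$, which proves the claim.
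\end{proof}

The following proposition concerns the true trajectory alone. The states $\zvec_t$ in it are arbitrary and may depend on $W$. The reason it holds is that $\xvec(t)-\lambda\zvec$ reveals the coordinates of $\xvec(t)$ wherever the two states differ. If many such vectors were close to a small subspace, the true trajectory would have too short a description.

\begin{proposition}\label{prop:slabs}
For $\delta,\rho'\in(0,0.4)$ there are $\theta,\kappa,\alpha>0$ such that, for $1\le T\le\alpha n$, with high probability the sequence $\xvec(1),\ldots,\xvec(T)$ has the following property.
\begin{itemize}
\item[\rm(S)] Let $S\subseteq\iv1T$ with $|S|\ge\rho'T$. For $t\in S$, let $\lambda_t>0$ and $\zvec_t\in\Omega$ with $d_H(\xvec(t),\zvec_t)\ge\delta n$. Then, for every $\eta\in(0,\theta]$,
\[
\gamma\big\{\wvec:|\wvec\cdot(\xvec(t)-\lambda_t\zvec_t)|\le\eta\sqrt n\ \text{ for all }t\in S\big\}\le(\eta/\theta)^{\kappa T}.
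\]
\end{itemize}
\end{proposition}
\begin{proof}
Choose $\theta$ with $\theta^2\le\delta/10$ and $(e/\theta^2)^{\theta^2}\le e^{\delta/20}$. Put $\kappa=\delta\rho'/16$ and $k=\lfloor2\kappa T\rfloor$. Take $\alpha$ small enough for Proposition~\ref{prop:fresh} with $\beta=\delta/4$, and small enough that $\sum_{i\le k+1}\binom{2n}i\le e^{\delta n/20}$.

For a subspace $V$ of dimension at most $k$, let $B(V)$ be the set of $\xvec^*\in\Omega$ for which there exist $\zvec\in\Omega$, $\lambda>0$, and $\vvec\in V$ with
\[
d_H(\xvec^*,\zvec)\ge\delta n,\qquad\|\xvec^*-\lambda\zvec-\vvec\|\le\theta\sqrt n.
\]
We claim that
\begin{equation}\label{eq:badset}
|B(V)|\le2^ne^{-\delta n/2}.
\end{equation}
Given such $\lambda$ and $\vvec$, define $\svec\in\{-1,0,1\}^n$ by $s_j=\sgn v_j$ if $|v_j|>\lambda$, and $s_j=0$ otherwise. For all but at most $\theta^2n$ indices $j$, we have $|x^*_j-\lambda z_j-v_j|<1$, and hence $x^*_jv_j>-\lambda x^*_jz_j$. For these indices, $s_j\in\{0,x^*_j\}$, and $s_j=x^*_j$ whenever $x^*_j\ne z_j$. Consequently, $\svec$ has at least $0.9\delta n$ nonzero coordinates, and $\xvec^*$ agrees with all but at most $\theta^2n$ of them. By \eqref{eq:binom}, a given $\svec$ is compatible with at most $2^{n-0.9\delta n}e^{\delta n/20}$ states $\xvec^*$.

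The vector $\svec$ is determined by which of the $2n$ homogeneous linear inequalities $\pm v_j-\lambda>0$ hold at $(\vvec,\lambda)\in V\times\R$. By Sauer's lemma, it takes at most $\sum_{i\le k+1}\binom{2n}i\le e^{\delta n/20}$ values. Since $0.9\log2-0.1>1/2$, this proves \eqref{eq:badset}.

By \eqref{eq:point}, on $H_{t-1}(\delta/4)$ we have $\PP(\xvec(t)\in B(V)\mid\cF_{t-1})\le e^{-\delta n/4}$ for each fixed $V$. There are at most $2^{kn}$ subspaces spanned by $k$ states, with repetitions allowed. Consider the event that, for one of these subspaces, $\xvec(t)\in B(V)$ at $\rho'T$ or more times $t\in\iv1T$. By Proposition~\ref{prop:fresh}, its probability is at most
\[
o(1)+2^{kn}\,2^T\,e^{-\delta\rho'nT/4}\le o(1)+2^Te^{-\delta\rho'nT/8}=o(1).
\]

Suppose that this event does not occur, and let $S,\lambda_t,\zvec_t$ be as in (S). Put $\dvec_t=(\xvec(t)-\lambda_t\zvec_t)/\sqrt n$. Select vectors $\dvec_t$ one by one for as long as possible, each at distance more than $\theta$ from the span of those selected before. If fewer than $\kappa T$ were selected, then all $\dvec_t$ would lie within $\theta$ of a subspace $V$ spanned by $k$ states. This would give $\xvec(t)\in B(V)$ for all $t\in S$, a contradiction.

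Thus at least $\kappa T$ vectors are selected. Under $\gamma$, each selected form $\wvec\cdot\dvec_t$ has conditional standard deviation at least $\theta$ given the preceding ones. It therefore lies in $[-\eta,\eta]$ with conditional probability at most $\eta/\theta$, and (S) follows.
\end{proof}

\subsection{Reconstruction from a Constant Number of Nodes}
After some of its outputs have been revealed, the weight vector of a node is a Gaussian vector conditioned on a convex set. The next proposition says that two linear forms of such a vector can have the same unpredictable sign only if they are nearly proportional.

\begin{proposition}\label{prop:lock}
For $b,\eta\in(0,1/2)$ there is $\zeta\in(0,1)$ with the following property, in every dimension. Let $\wvec$ have law $\gamma$ conditioned on a convex set of positive measure. Let $\xi=\wvec\cdot\uvec$ and $\xi'=\wvec\cdot\uvec'$, where $\uvec,\uvec'$ are unit vectors. If
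\[
\PP(\xi>0)\ge b,\qquad\PP(\xi<0)\ge b,\qquad\PP(\xi\xi'<0)\le\zeta,
\]
then there is $\lambda>0$ with $\PP(|\xi-\lambda\xi'|>\eta)\le\eta$.
\end{proposition}
\begin{proof}
We use three standard facts. Log-concave probability measures have convex supports and are preserved by linear maps and weak limits \cite{Borell}. A log-concave density on $\R$ with variance one is bounded by one \cite[Lemma 5.5]{LV}. Conditioning $\gamma$ on a convex set does not increase the variance of a linear form \cite{BL}.

Suppose that there is a sequence of counterexamples with $\zeta\to0$. Let $\sigma,\sigma'\in(0,1]$ be the standard deviations of $\xi,\xi'$. Eventually each of $\xi/\sigma$ and $\xi'/\sigma'$ takes each sign with probability at least $b/2$. By Chebyshev's inequality, their means are bounded by $\sqrt{2/b}$ in absolute value. Along a subsequence, the law of $(\xi/\sigma,\xi'/\sigma')$ therefore converges to a log-concave measure $\nu$ on $\R^2$.

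The bound on the marginal densities shows that $\nu$ gives no mass to the coordinate axes. Hence $\nu$ gives mass at least $b$ to each of the open first and third quadrants, and no mass to the other two. Take one point of the support in each of the open first and third quadrants. The segment joining them lies in the support, so it avoids the other two open quadrants and must pass through the origin. It follows that $\nu$ is concentrated on a line $\{(s,s'):s=\lambda_0s'\}$ with $\lambda_0>0$.

Thus $\xi/\sigma-\lambda_0\xi'/\sigma'\to0$ in probability. With $\lambda=\lambda_0\sigma/\sigma'$, and because $\sigma\le1$, we also have $\xi-\lambda\xi'\to0$ in probability. This is a contradiction.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $m_0,C,\varepsilon_0>0$ with the following property. Fix $\xvec\in\Omega$ and a set $O$ of $m$ nodes, where $m_0\le m\le n/\log n$, and let $T=\lceil Cn/m\rceil$. With high probability, every $\xvec'\in\Omega$ satisfies
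\[
\xvec'(T)=\xvec(T)\qquad\text{or}\qquad d_H\big(Y_T(\xvec),Y_T(\xvec')\big)>\varepsilon_0mT.
\]
On this event, the trajectory of $\xvec$ is reconstructible at time $T$ from $O$. Moreover, $\xvec(T)$ can be recovered from $W$ and any word that differs from $Y_T(\xvec)$ in at most $\varepsilon_0mT/2$ positions.
\end{theorem}
\begin{proof}
The assertions on recovery follow from the displayed alternative: choose any $\xvec'$ whose output is closest to the received word, and return $\xvec'(T)$. We prove the alternative in four steps. Put $M=mT$.

\textbf{Step 1: constants.} We choose the constants in the following order.
\begin{itemize}
\item Take $\rho\in(0,1/5)$ with $(6e/(5\rho))^{5\rho}\le1.05$, and put $b=(6e)^{-1/\rho}$.
\item Take $\delta$ from Proposition~\ref{prop:separate}, and take $\theta,\kappa$ from Proposition~\ref{prop:slabs} with $\rho'=\rho/4$.
\item Take $0<\eta\le\min(b,\theta)$ with $(\eta/\theta)^{\kappa\rho/2}\le1/(6e)$, and take $\zeta$ from Proposition~\ref{prop:lock}.
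\item Define $c_0>0$ by $e^{-c_0}=\max((1-\zeta)^\rho,0.97)$, and take $\varepsilon_0\in(0,\rho]$ with $(e/\varepsilon_0)^{\varepsilon_0}\le e^{c_0/2}$.
\item Put $C=\max(2/c_0,12/\rho)$ and $m_0=\lceil2C/\alpha\rceil$, where $\alpha$ is small enough for Proposition~\ref{prop:fresh} with $\beta=0.1$ and for Propositions~\ref{prop:energy}--\ref{prop:slabs}.
\end{itemize}
Then $\log n\le T\le\alpha n$, $M\ge2n/c_0$, and $1+\log_2n\le\rho T/4$.

\textbf{Step 2: reduction to one competitor.} For $\xvec'\in\Omega$ and $E\subseteq\iv0{T-1}\times O$ with $|E|\le\varepsilon_0M$, let $A=A(\xvec',E)$ be the event that the following five conditions hold.
\begin{itemize}
\item[(A1)] For $(t,i)\in\iv0{T-1}\times O$, we have $x_i(t+1)\ne x'_i(t+1)$ exactly when $(t,i)\in E$.
\item[(A2)] Each $\uvec_t$ with $t<T$ has distance at least $0.99$ from $\spn(\uvec_0,\ldots,\uvec_{t-1})$.
\item[(A3)] There are at most $\log_2n$ times $t\le T$ with $d_H(\xvec(t),\xvec'(t))<\delta n$.
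\item[(A4)] The sequence $\xvec(1),\ldots,\xvec(T)$ has property (S).
\item[(A5)] Inequality \eqref{eq:energy} holds.
\end{itemize}
By Propositions~\ref{prop:fresh}--\ref{prop:slabs}, outside one event of probability $o(1)$, a failure of the alternative implies that some $A(\xvec',E)$ occurs. We shall prove that
\begin{equation}\label{eq:one}
\PP(A)\le4e^{-c_0M}.
\end{equation}
There are $2^n$ choices of $\xvec'$ and, by \eqref{eq:binom}, at most $e^{c_0M/2}$ choices of $E$. Thus \eqref{eq:one} bounds the probability of the union by $4\cdot2^ne^{-c_0M/2}\le4(2/e)^n$, as required.

From now on, fix $\xvec'$ and $E$, and condition on all rows $\wvec_j$ with $j\notin O$. The remaining rows are independent with law $\gamma$.

\textbf{Step 3: a decision tree.} We examine the remaining rows by a procedure that visits the $M$ pairs $(t,i)\in\iv0{T-1}\times O$ in lexicographic order. At the pair $(t,i)$ it records a bit $\hat y_i(t+1)$, and it may abort.

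The recorded bits define two sequences of states, with $\hat\xvec(0)=\xvec$ and $\hat\xvec'(0)=\xvec'$. In both sequences, the coordinates outside $O$ are updated using the fixed rows. For $i\in O$, we set
\[
\hat x_i(t+1)=\hat y_i(t+1),\qquad
\hat x_i'(t+1)=\begin{cases}-\hat y_i(t+1)&\text{if }(t,i)\in E,\\ \hat y_i(t+1)&\text{otherwise.}\end{cases}
\]
When the procedure reaches $(t,i)$, its earlier answers determine $\hat\xvec(t)$ and $\hat\xvec'(t)$, and hence the two linear forms
\[
\xi=\wvec_i\cdot\hat\xvec(t)/\sqrt n,\qquad\xi'=\wvec_i\cdot\hat\xvec'(t)/\sqrt n.
\]
Represent the procedure as a tree whose vertices are the possible histories of answers, and let $\PP_v$ be the conditional law at the vertex $v$. We call $v$
\begin{itemize}
\item \emph{free} if $(t,i)\in E$;
\item \emph{skewed} if it is not free and $\min(\PP_v(\xi>0),\PP_v(\xi<0))<b$;
\item \emph{leaky} if it is neither free nor skewed and $\PP_v(\xi\xi'<0)>\zeta$;
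\item \emph{locked} otherwise.
\end{itemize}
At $v$, the procedure records $\hat y_i(t+1)=\sgn\xi$. If $v$ is not free, it also checks $\sgn\xi'$ and aborts if the two signs differ. If $v$ is locked, it further takes $\lambda>0$ with $\PP_v(|\xi-\lambda\xi'|>\eta)\le\eta$, and asks which of
\[
(-\infty,-\eta),\qquad[-\eta,\eta],\qquad(\eta,\infty)
\]
contains $\xi-\lambda\xi'$. Aborted outcomes and outcomes of probability zero are removed from the tree.

Every retained answer confines one row to a convex set. By induction, under $\PP_v$ the rows are independent, and each has law $\gamma$ conditioned on a convex set. Proposition~\ref{prop:lock} therefore supplies the required $\lambda$.

Each vertex has at most six children. We call the vertices at depth $M$ \emph{leaves}; there are at most $6^M$ of them. On (A1), induction on $t$ shows that $\hat\xvec(t)=\xvec(t)$ and $\hat\xvec'(t)=\xvec'(t)$, and that the procedure never aborts. Thus, up to a null set, $A$ is covered by the leaves. Conditions (A2)--(A4) depend only on the two state sequences, so they hold for the sequences $\hat\xvec,\hat\xvec'$ of every leaf that meets $A$.

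Call an edge \emph{rare} in either of two cases: it leaves a skewed vertex with the sign of $\xi$ that has probability less than $b$, or it leaves a locked vertex with $|\xi-\lambda\xi'|>\eta$. Every rare edge has conditional probability at most $b$.

\textbf{Step 4: four kinds of leaves.} We classify each leaf by its path from the root.

\textbf{Case 1}: the path has at least $\rho M$ leaky vertices. The children of a leaky vertex have total conditional probability at most $1-\zeta$. Induction from the leaves to the root gives
\[
\sum_{\text{leaves }v}\PP(v)\,(1-\zeta)^{-\ell(v)}\le1,
\]
where $\ell(v)$ is the number of leaky vertices on the path to $v$. The leaves of this case therefore have total probability at most $(1-\zeta)^{\rho M}$.

\textbf{Case 2}: the path has at least $\rho M$ rare edges. These leaves have total probability at most $6^Mb^{\rho M}=e^{-M}$.

\textbf{Case 3}: neither of the above holds, and the path has fewer than $2\rho M$ locked vertices. A skewed vertex has at most one outgoing edge that is not rare. The path follows that edge at all but at most $5\rho M$ of its steps. It is determined by the positions of the other steps and the children chosen there. By \eqref{eq:binom}, the number of such leaves is at most
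\[
\sum_{k\le5\rho M}\binom Mk6^k\le\Big(\frac{6e}{5\rho}\Big)^{5\rho M}\le1.05^M.
\]
Fix one of them that meets $A$. Its states $\hat\xvec(t)$ are now fixed vectors. Consider the Gaussian vector
\[
\big(\wvec_i\cdot\hat\xvec(t)/\sqrt n\big)_{t<T,\ i\in O}\in\R^M.
\]
By (A2), its density is at most $(2\pi\cdot0.99^2)^{-M/2}$. On the intersection of the leaf with $A$, this vector lies in a prescribed orthant and, by (A5), in the centered ball of radius $\sqrt{1.2M}$. That region has volume at most $2^{-M}(2\pi e\cdot1.2)^{M/2}$. The intersection therefore has probability at most
\[
\Big(\frac{1.2\,e}{4\cdot0.99^2}\Big)^{M/2}\le0.92^M.
\]
This case contributes at most $(1.05\cdot0.92)^M\le0.97^M$ to $\PP(A)$.

\textbf{Case 4}: all remaining leaves. The path has at least $2\rho M$ locked vertices and fewer than $\rho M$ rare edges. At $\rho M$ or more pairs $(t,i)$, it therefore imposes a condition
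\begin{equation}\label{eq:slab}
\big|\wvec_i\cdot(\hat\xvec(t)-\lambda_{t,i}\hat\xvec'(t))\big|\le\eta\sqrt n,
\end{equation}
where $\lambda_{t,i}>0$ and the two states are fixed by the leaf. At least $\rho m/2$ nodes $i$ are subject to \eqref{eq:slab} at $\rho T/2$ or more times. Otherwise there would be fewer than $(\rho m/2)T+m(\rho T/2)=\rho M$ such pairs.

Suppose that the leaf meets $A$. For each of these nodes, discard $t=0$ and the exceptional times in (A3). At least $\rho T/4$ times remain. By (A4), the row $\wvec_i$ satisfies its remaining conditions with probability at most $(\eta/\theta)^{\kappa T}$. The rows are independent, so the leaf has probability at most
\[
(\eta/\theta)^{\kappa\rho M/2}\le(6e)^{-M}.
\]
This case contributes at most $e^{-M}$ to $\PP(A)$.

Adding the four cases gives $\PP(A)\le(1-\zeta)^{\rho M}+2e^{-M}+0.97^M\le4e^{-c_0M}$. This bound does not depend on the rows outside $O$, so \eqref{eq:one} follows.
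\end{proof}

\begin{remark}
The observation nodes in Theorem~\ref{thm:main} need not be selected with care: the first $m_0$ nodes work. The constants have not been optimized, and the compactness argument in Proposition~\ref{prop:lock} does not give numerical values for them. The decoder searches through all initial states.
\end{remark}

\subsection{Optimality of the Horizon}
Because trajectories merge, the current state could in principle carry far fewer than $n$ bits. The last theorem shows that linearly many output bits are still needed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $\xvec\in\Omega$, a set $O$ of $m\ge1$ nodes, and $T\ge0$ with $m(T+1)\le cn$. Then the trajectory of $\xvec$ is reconstructible at time $T$ from $O$ with probability at most $e^{-cn}$.
\end{theorem}
\begin{proof}
Let $a=a(0.01)\le1/3$ and $c=a/4$. Choose $\zvec,\zvec'\in\Omega$ uniformly, independently of each other and of $W$. By Hoeffding's inequality, $d_H(\zvec,\zvec')\ge0.01n$ except with probability $e^{-n/3}$. Given $\zvec$ and $\zvec'$, their two trajectories up to time $T$ form an exploration of length $2T+2\le an$. Parts (b) and (c) of Proposition~\ref{prop:explore} give
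\[
\PP\big(F^T(\zvec)=F^T(\zvec')\big)\le2e^{-an}.
\]

Let $R=R(W)$ be the fraction of initial states whose trajectories are reconstructible at time $T$. On these states, $F^T$ takes at most $2^{m(T+1)}$ values. By the Cauchy--Schwarz inequality,
\[
\PP\big(F^T(\zvec)=F^T(\zvec')\mid W\big)\ge2^{-m(T+1)}R^2.
\]
Hence $\EE R\le(2^{cn+1}e^{-an})^{1/2}\le e^{-cn}$. By Remark~\ref{rem:symmetry}, $\EE R$ is the probability in the statement.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together show that, for $m_0\le m\le n/\log n$, the first time at which a given trajectory becomes reconstructible lies between $cn/m-1$ and $\lceil Cn/m\rceil$ with high probability.

\section{Conclusion}\label{sec:conclusion}
This paper studied the number of observation nodes in fully connected LT networks with Gaussian weights and zero thresholds. For the initial state, these networks attain the worst-case value $n$, and linearly many nodes are needed even for typical states. For the current state of almost every trajectory, a constant number of arbitrary nodes suffices. The required horizon is $\Theta(n/m)$ for $m_0\le m\le n/\log n$, and a constant fraction of the outputs may be corrupted. The concentration of state information into a few time series, obtained in \cite{SCA26} by an explicit construction, is thus a typical property of this model once the goal is the current state.

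Several questions are not settled here. We do not know whether one node suffices; our estimates follow the true trajectory for only a small constant times $n$ steps, which forces $m_0$ to be large. We also do not know how many nodes are needed to reconstruct every trajectory, including those on short cycles. Other open directions are networks with bounded indegree or non-Gaussian weights, and the existence of a polynomial-time decoder that uses $o(n)$ nodes.

\end{document}
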